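\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}

\title{A Cauchy Threshold for the Cost of Resampling\\
in $(1,\lambda)$-ES Linear Optimization over a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A $(1,\lambda)$-ES with fixed $\lambda$ and constant step size optimizes a linear function over the $d$-dimensional cube and resamples every infeasible individual. Its movements have independent components with a common bounded, symmetric, unimodal density from Feller's class. For every such density, we determine up to a constant factor the logarithm of the number of samples needed with the best step size on the worst objective. This gives a necessary and sufficient condition for polynomial running time. Power tails of index $\alpha\le1$, the Cauchy distribution included, solve every linear problem on the cube with polynomially many samples. Tails of index $1<\alpha<2$ need $\exp(\Theta(d^{1-1/\alpha}))$ samples, and a finite variance leads to $\exp(\Theta(\sqrt d))$. No density of the class with a finite mean gives polynomial time.
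\end{abstract}

\section{Setting and Main Result}

\begin{definition}
Let $d,\lambda\ge2$ be integers, $\sigma>0$, $\omega\in\R^d\setminus\{0\}$, $\mathcal K=(0,1)^d$, and let $h$ be a probability density on $\R$. Write $[x]_k$ for the $k$-th component of $x$, and $\omega_k=[\omega]_k$. Let all components of the \emph{movements} $(M_t^{i,j})^{i=1\dots\lambda}_{t,j\in\mathbb N}$ be i.i.d.\ with density $h$ and independent of $X_0\in\mathcal K$. For $t\in\mathbb N$, put
\begin{gather}
j_{t,i}=\min\{j:X_{t-1}+\sigma M_t^{i,j}\in\mathcal K\},\qquad
Y_t^i=X_{t-1}+\sigma M_t^{i,j_{t,i}},
\end{gather}
and let $X_t$ be the one among the \emph{individuals} $Y_t^1,\dots,Y_t^\lambda$ that minimizes $\omega^\top Y_t^i$. The \emph{number of generations} and the \emph{number of samples} for accuracy $\varepsilon$ are
\begin{gather}
\tau_\varepsilon=\min\Bigl\{t\ge0:\omega^\top X_t\le\inf_{x\in\mathcal K}\omega^\top x+\varepsilon\|\omega\|_1\Bigr\},\qquad
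N_\varepsilon=\sum_{t=1}^{\tau_\varepsilon}\sum_{i=1}^\lambda j_{t,i}.
\end{gather}
\end{definition}

\begin{definition}
Let $\xi$ have the density $h$. For $r>0$ and $n\in\mathbb N$, put
\begin{gather}
\Psi(r)=\E\min\{1,\xi^2/r^2\},\qquad \mu(r)=\E\min\{1,|\xi|/r\},\\
a_n=\min\{r\ge1:n\Psi(r)\le1\},\qquad \Gamma(d)=\max_{1\le n\le d}n\mu(a_n).
\end{gather}
We call $h$ \emph{admissible} if it is bounded, even and non-increasing on $[0,\infty)$, if $h(1)>0$, and if for some $C_0$ and $\beta\in(0,1]$,
\begin{gather}\label{F}
\Psi(s)\le C_0(r/s)^\beta\,\Psi(r)\quad\text{whenever }1\le r\le s.
\end{gather}
\end{definition}

The requirement $h(1)>0$ only fixes the unit of length. Condition (\ref{F}) is a form of Feller's condition of stochastic compactness \cite{feller67}. It holds if the variance is finite, and for power tails of any index. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $h$ and $\lambda$ and may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

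\begin{theorem}\label{main}
Let $h$ be admissible and $\lambda\ge2$ be fixed.
\begin{enumerate}
\item There is $C$ such that for all $d\ge2$, $\omega\ne0$, $\varepsilon\in(0,\frac14]$, $X_0\in[\varepsilon,1-\varepsilon]^d$ and $\sigma\le(\varepsilon/d)^C$,
\begin{gather}
\E N_\varepsilon\le d\,\sigma^{-2}\,e^{C\Gamma(d)}.
\end{gather}
\item Let $X_0$ be uniformly distributed on $\mathcal K$. For each $\delta>0$ there is $c_\delta>0$ such that in every sufficiently large dimension $d$, some nonzero $\omega\in\{0,1\}^d$ fulfils
\begin{gather}
(\forall\sigma>0)\quad\Pr\bigl(N_{1/4}\ge d^{c_\delta}e^{c_\delta\Gamma(d)}\bigr)\ge1-\delta.
\end{gather}
\item For uniformly distributed $X_0$, let $\mathcal N(d)=\inf_\sigma\sup_\omega\operatorname{median}N_{1/4}$. Then for large $d$,
\begin{gather}\label{law}
\ln\mathcal N(d)\asymp\ln d+\Gamma(d).
\end{gather}
Hence $\mathcal N(d)=d^{O(1)}$ if and only if $\Gamma(d)=O(\ln d)$.
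\end{enumerate}
\end{theorem}

Section~\ref{sex} evaluates $\Gamma$. For admissible $h$ with $\Pr(|\xi|>r)\asymp r^{-\alpha}$, or with a finite variance, the outcome is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|cccc}
 & $0<\alpha<1$ & $\alpha=1$ & $1<\alpha<2$ & $\E\xi^2<\infty$\\\hline
order of $\Gamma(d)$ & $1$ & $\ln d$ & $d^{1-1/\alpha}$ & $\sqrt d$\\
$\mathcal N(d)$ & $d^{\Theta(1)}$ & $d^{\Theta(1)}$ & $e^{\Theta(d^{1-1/\alpha})}$ & $e^{\Theta(\sqrt d)}$
\end{tabular}
\end{center}
The picture behind (\ref{law}) is that selection presses each coordinate into a layer of width $\sigma a_d$ along its optimal face. A coordinate spread evenly over that layer violates its constraint with a probability of order $\mu(a_d)$. The main difficulty is that selection couples all coordinates, so that neither reversibility nor an explicit stationary distribution is available.

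Resampling under one linear constraint was analysed for Gaussian movements by Arnold \cite{arnold} and by Chotard, Auger and Hansen \cite{cah}. Hole\v{n}a and Chotard \cite{hc,ch} extended the Markov-chain model to general movements, described by marginals and a copula. Their motivation in \cite{ch} is that a non-Gaussian distribution might exploit properties of the problem such as separability. With one constraint, the expected number of resamplings is bounded. Theorem~\ref{main} shows that with many constraints, the choice of the marginal decides between polynomial and superpolynomial time. It also shows that the polynomial cases lie outside the moment conditions of \cite{hc,ch}.

Cauchy movements were proposed for escaping local optima \cite{yao,hansen}, and heavy tails provably serve that purpose on bit strings \cite{doerr}. For local convergence, they were found to be no better than Gaussian ones \cite{rudolph,nobel}. The gain proved here arises on a linear problem. Without selection, resampling yields the speedy walk of Kannan, Lov\'asz and Simonovits \cite{kls}. Rejections of random walk proposals on a high-dimensional cube were studied by Neal, Roberts and Yuen \cite{nry}. There, a small enough step size makes rejections rare, which Theorem~\ref{main} rules out under selection when the variance is finite.

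We count calls of a test that only tells whether a point is feasible. An algorithm that knows the bounds could instead sample each truncated component directly. Adaptation of the step size or of a covariance matrix is not covered, and the degrees of the polynomials are not optimized.

\section{Properties of the Normalized Markov Chain}

Put $L=1/\sigma$, $J=(0,L)$ and $D_t=X_t/\sigma\in J^d$. Since $h$ is even, we may reflect coordinates and rescale $\omega$ so that $\omega_k\ge0$ and $\max_k\omega_k=1$. In this section and the next, we assume $L\ge2a_d$.

We first record some estimates. For $r>0$ and $K\ge1$, we have $\Pr(|\xi|>r)\le\Psi(r)\le\mu(r)$ and $\Psi(r)\le K^2\Psi(Kr)$. Moreover,
\begin{gather}\label{el}
m(r):=\int_{1/2}^rz^2h(z)\,dz\asymp r^2\Psi(r)\quad(r\ge1),\qquad
a_j\le C(j/i)^{1/\beta}a_i\quad(i\le j).
\end{gather}
Indeed, $m(r)\le r^2\Psi(r)$ is clear. Choose $K$ with $C_0K^{-\beta}\le\frac12$. For $r\ge K$, (\ref{F}) gives
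\[
\Psi(r)\le\Psi(r/K)-\Psi(r)\le2K^2r^{-2}\int_0^rz^2h(z)\,dz.
\]
Since $m(1)>0$, the range $z<\frac12$ and the case $r<K$ affect only constants. The bound on $a_j$ is trivial if $a_j=1$. Otherwise it follows from $1/j=\Psi(a_j)\le C_0(a_i/a_j)^\beta/i$. In particular, $a_d\le Cd^{1/\beta}$.

For $x\in J$ and bounded measurable $u$, define
\begin{gather}
\ell(x)=\int_Jh(y-x)\,dy,\qquad P(x,dy)=\frac{h(y-x)\I_J(y)\,dy}{\ell(x)},\\
\LL u(x)=\int_J(u(y)-u(x))h(y-x)\,dy=\ell(x)(Pu(x)-u(x)).
\end{gather}
Here $1\ge\ell\ge\ell_0:=\int_0^1h>0$. The kernel $P$ is reversible with respect to $\pi(dx)=\ell(x)dx$. Norms $\|\cdot\|_p$ of functions refer to $\pi$ and are equivalent to the Lebesgue norms.

The sequence $(D_t)$ is a homogeneous Markov chain. Given $D_t=(x_1,\dots,x_d)$, the next generation needs on average $\lambda/\prod_k\ell(x_k)$ samples. Its normalized individuals are independent copies of a vector $Y$ with the law $\bigotimes_kP(x_k,\cdot)$. Put
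\begin{gather}
Z_k=[Y]_k-x_k,\qquad S=\sum_k\omega_kZ_k,\qquad R_k=S-\omega_kZ_k,\\
w(s)=\lambda\Pr(S>s)^{\lambda-1},\qquad \rho_k(z)=\E w(\omega_kz+R_k).
\end{gather}
Ties have probability $0$, so $D_{t+1}$ has the density $w(S)$ with respect to the law of $Y$. The functions $w$ and $\rho_k$ are non-increasing, with values in $[0,\lambda]$. The drift of a function $v$ of the $k$-th coordinate, $\Delta_kv=\E(v([D_{t+1}]_k)\mid D_t)-v(x_k)$, fulfils
\begin{gather}\label{drift}
\ell(x_k)\,\Delta_kv=\int_{-x_k}^{L-x_k}\rho_k(z)\bigl(v(x_k+z)-v(x_k)\bigr)h(z)\,dz.
\end{gather}

Proposition~\ref{sel} measures how strongly selection acts on one coordinate. Its proof uses two classical results. By Khinchine's theorem \cite[V.9]{feller71}, a variable with a non-increasing density on $(0,\infty)$ is distributed as $UW$, where $U$ is uniform on $(0,1)$ and $W\ge0$ is independent of $U$. By Esseen's inequality \cite{esseen}, every real random variable $R$ fulfils $\sup_s\Pr(s\le R\le s+1)\le C\int_{-1}^1|\E e^{\mathrm i\theta R}|\,d\theta$.

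\begin{proposition}\label{sel}
Let $A=\min\{r\ge1:\sum_k\Psi(r/\omega_k)\le1\}$ and $A_k=A/\omega_k$, with the conventions $r/0=\infty$ and $\Psi(\infty)=0$. Then $A\le a_d$, and in every state of the chain:
\begin{enumerate}
\item $w$ is Lipschitz with constant $C_*/A$, where $C_*$ depends only on $h$ and $\lambda$;
\item $\rho_k(z)\le C(A_k/z)^\beta$ for $z>0$;
\item $\rho_k(-z)-\rho_k(z)\ge c\min\{1,z/A_k\}$ for $z\ge\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound $A\le a_d$ follows from $\omega_k\le1$. Primes and superscripts denote independent copies.
\begin{enumerate}
\item Write $|\xi|=UW$. Then
\[
|\E e^{\mathrm i\theta|\xi|}|\le\E\Bigl|\frac{\sin(\theta W/2)}{\theta W/2}\Bigr|\le1-c\,\E\min\{1,\theta^2W^2\}\le1-c\Psi(1/|\theta|).
\]
The density of $Z_k$ is at least $h$ on $(0,L/2)$ or on $(-L/2,0)$. Therefore
\begin{align*}
1-|\E e^{\mathrm i\theta Z_k}|^2&=\E\bigl(1-\cos\theta(Z_k-Z_k')\bigr)\\
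&\ge\tfrac14\bigl(1-|\E e^{\mathrm i\theta|\xi|}|^2\bigr)-\Psi(L/2)\ge c\Psi(1/|\theta|)-1/d.
\end{align*}
Let, say, $\omega_1=1$. Multiplying over $k\ge2$ and using $\Psi\le1$ for $k=1$ yields
\[
|\E e^{\mathrm i\theta R_1}|\le C\exp\Bigl(-c\sum_{k=1}^d\Psi\bigl(1/(\omega_k|\theta|)\bigr)\Bigr).
\]
If $A>1$, then $\sum_k\Psi(A_k)=1$, and by (\ref{F}) the sum in the exponent is at least $c(A|\theta|)^\beta$ for $1/A\le|\theta|\le1$. Esseen's inequality gives $\Pr(s\le R_1\le s+1)\le C/A$ for all $s$. This is trivially true also if $A=1$. The density of $Z_1$ is at most $h/\ell_0$, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}h<\infty$. Hence the density of $S=Z_1+R_1$ is at most $C/A$, which proves the claim.

\item Here and in item 3, we may assume $\omega_k>0$, and we write $R=R_k$, $Z=Z_k$. The difference $R-R'$ is a sum of independent symmetric variables. Truncating them at $s\ge A$ and applying Chebyshev's inequality and (\ref{F}), we get
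\begin{align}
\Pr(|R-R'|>s)&\le\sum_j\E\min\{1,\omega_j^2(Z_j-Z_j')^2/s^2\}\notag\\
&\le C\sum_j\Psi(s/\omega_j)\le C(A/s)^\beta.\label{tight}
\end{align}
The resulting bound is trivial for $s<A$. By the definition of $w$,
\begin{gather}\label{rho}
\rho_k(z)=\lambda\Pr\Bigl(\omega_kz+R^1<\min_{2\le i\le\lambda}(R^i+\omega_kZ^i)\Bigr).
\end{gather}
Thus $\rho_k(z)\le\lambda\Pr(R'-R>\omega_kz/2)+\lambda\Pr(Z>z/2)\le C(A_k/z)^\beta+Cz^{-\beta}$, and $A_k\ge1$.

\item Let $s_0$ be a median of $R$. Since $\Pr(R<s_0-s)\le2\Pr(R'-R>s)$, (\ref{tight}) gives $\Pr(s_0-CA\le R\le s_0)\ge\frac14$. Cover this range by at most $1+CA_k/z$ disjoint half-open intervals of length $\omega_kz/2$ lying in $(-\infty,s_0]$. By the Cauchy--Schwarz inequality, $R^1$ and $R^2$ fall into a common one of them with probability at least $c\min\{1,z/A_k\}$. Independently of this, with probability at least $c$, we have $R^i\ge s_0$ for all $i\ge3$ and $|Z^i|<\frac14$ for all $i\ge2$. If both events occur, then $|\min_{i\ge2}(R^i+\omega_kZ^i)-R^1|<\omega_kz$. The claim now follows from (\ref{rho}). \qed
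\end{enumerate}
\end{proof}

The next proposition concerns one coordinate without selection. Its first item is proved by the method of Nash \cite{nash}.

\begin{proposition}\label{free}
\begin{enumerate}
\item For $1\le n\le d$ and bounded $u$, we have $\|P^nu\|_\infty\le C\|u\|_1/a_n$.
\item If $\psi\in C^2(\R)$, $\psi'(0)=\psi'(L)=0$, $|\psi|\le1$ and $|\psi''|\le r^{-2}$, then $|\LL\psi|\le C\Psi(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Put $\mathcal E(u)=\iint_{J^2}(u(y)-u(y'))^2h(y-y')\,dy\,dy'$. We have
\begin{gather}\label{dir}
\|u\|_2^2-\|Pu\|_2^2=\frac12\iint_{J^2}(u(y)-u(y'))^2\int_J\frac{h(y-x)h(y'-x)}{\ell(x)}\,dx\,dy\,dy'.
\end{gather}
The inner integral is at least $ch(y-y')$. To see this, restrict it to $(y,y+1)$ if $y'\ge y+1$, and to a unit interval containing $y$ and $y'$ if $|y-y'|<1$. So (\ref{dir}) is at least $c\,\mathcal E(u)$.

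Let $I\subset J$ be an interval of length $r\ge1$ and $u_I$ the Lebesgue average of $u$ over $I$. Put $F(z)=\int_{I\cap(I-z)}(u(x+z)-u(x))^2dx$, so that $\int_0^rF=r\int_I(u-u_I)^2$. The Cauchy--Schwarz inequality gives $F(z)\le j^2F(z/j)$ for $j\in\mathbb N$. Taking $j=\lceil r/s\rceil$ for $0<s\le r$, we obtain
\[
\int_0^sF\ge\frac{s^3}{8r^3}\int_0^rF=\frac{3}{8r^2}\int_I(u-u_I)^2\cdot\int_0^sz^2dz.
\]
On $(0,r)$, the function $h$ is almost everywhere a mixture of indicators of such intervals $(0,s)$. Hence $\int_0^rFh\ge c\Psi(r)\int_I(u-u_I)^2$ by (\ref{el}). Partitioning $J$ into intervals with lengths in $[r,2r]$ now gives
\begin{gather}\label{nash}
\|u\|_2^2\le\frac{C_1}{\Psi(r)}\bigl(\|u\|_2^2-\|Pu\|_2^2\bigr)+\frac{C_1}{r}\|u\|_1^2\qquad(1\le r\le L).
\end{gather}

Let $\|u\|_1=1$ and $e_t=\|P^tu\|_2^2$. This sequence is non-increasing. Since $\|Pu\|_\infty\le C$, we may enlarge $C_1$ so that $e_1\le2C_1$. By (\ref{nash}), $e_{t+1}\le(1-\Psi(r)/(2C_1))e_t$ as long as $e_t\ge2C_1/r$. For $2^j\le L$, the passage from $e_t\le2C_1/2^{j-1}$ to $e_t\le2C_1/2^j$ therefore takes at most $C/\Psi(2^j)$ steps. Summing these times with the help of (\ref{F}), we get $e_t\le C/r$ for $t\ge C/\Psi(r)$. By self-adjointness, $\|P^{2t}\|_{1\to\infty}\le\|P^t\|_{1\to2}^2$. Thus $\|P^tu\|_\infty\le C/r$ whenever $1\le r\le L$ and $t\ge C_2/\Psi(r)$.

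Choose a constant $K>1$ with $K^\beta\ge C_0C_2$. If $a_n\ge K$, then $\Psi(a_n)=1/n$, and (\ref{F}) permits the choice $t=n$, $r=a_n/K$. If $a_n<K$, the bound $\|Pu\|_\infty\le C$ suffices.

\item Pairing $z$ with $-z$ gives $|\int_\R(\psi(x+z)-\psi(x))h(z)dz|\le C\Psi(r)$. If $x+z\notin J$, then $\psi'$ vanishes somewhere between $x$ and $x+z$, so $|\psi(x+z)-\psi(x)|\le\min\{2,z^2/r^2\}$. Removing those $z$ changes the integral by at most $2\Psi(r)$. \qed
\end{enumerate}
\end{proof}

\section{An Upper Bound by Means of Decoupling}

The cost of a generation is a product over coordinates. We bound expectations of such products by a sublinear operator acting on each coordinate separately. For $1\le n\le d$, let $\Phi_n$ be the set of functions $\varphi:J\to[0,\lambda]$ with Lipschitz constant at most $C_*/a_n$. For bounded measurable $u\ge0$, define
\begin{gather}\label{T}
T_nu(x)=\sup_{\varphi\in\Phi_n}\int_Ju(y)\Bigl(1+\frac{\varphi(y)-P\varphi(x)}{\max\{1,P\varphi(x)\}}\Bigr)P(x,dy).
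\end{gather}
Each integral is continuous in $x$, so $T_nu$ is measurable. The bracket is a probability density with respect to $P(x,\cdot)$, bounded by $1+\lambda$. Consequently, $T_n$ is monotone, subadditive and positively homogeneous, it commutes with adding constants, and
\begin{gather}\label{Tp}
Pu\le T_nu\le(1+\lambda)Pu,\qquad(T_nu)^p\le T_n(u^p)\quad(p\ge1).
\end{gather}
The second item below says that selection does not destroy the smoothing of Proposition~\ref{free}. It rests on a Duhamel expansion, a device familiar from gradient perturbations of heat kernels \cite{bj}.

\begin{proposition}\label{dec}
Let $u,u_1,\dots,u_d\ge0$ be bounded and measurable.
\begin{enumerate}
\item If $n_k\le d$ and $a_{n_k}\le A_k$ for $k=1\dots d$, then for all $t\ge0$,
\begin{gather}
\E\Bigl(\prod_{k=1}^du_k([D_t]_k)\Bigm|D_0\Bigr)\le\prod_{k=1}^dT_{n_k}^tu_k([D_0]_k).
\end{gather}
\item If $n\le d$ and $t\ge n$, then $\|T_n^tu\|_\infty\le C\|u\|_1/a_n$.
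\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By the Markov property, it suffices to treat $t=1$. Let $D_0=(x_1,\dots,x_d)$. We may assume that all $Pu_k(x_k)$ are positive, as otherwise the left side is $0$. Let $W_k$ be the expectation of $w(S)$ when the components of $Y$ stay independent, but for $j\le k$ the law of $[Y]_j$ is replaced with $u_j(y)P(x_j,dy)/Pu_j(x_j)$. The function $w$ is kept unchanged. Then $W_0=1$, and the left side equals $W_d\prod_kPu_k(x_k)$.

Let $\varphi(y)$ be the expectation defining $W_{k-1}$ with $[Y]_k$ fixed at $y$. By Proposition~\ref{sel}, $\varphi\in\Phi_{n_k}$. With all functions evaluated at $x_k$, we have $W_{k-1}=P\varphi$ and $W_k=P(u_k\varphi)/Pu_k$. Put $\bar W_k=\max\{1,W_k\}$. Then (\ref{T}) implies
\[
W_k=W_{k-1}+\frac{P(u_k\varphi)-Pu_k\,P\varphi}{Pu_k}
\le\bar W_{k-1}+\bar W_{k-1}\frac{T_{n_k}u_k-Pu_k}{Pu_k}.
\]
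The right side equals $\bar W_{k-1}T_{n_k}u_k/Pu_k$, which is at least $1$. So it also bounds $\bar W_k$. Multiplying over $k$ proves the claim.

\item Write $T=T_n$, $q=4/\beta$ and $p=q/(q-1)\in(1,2)$. For $y,y'$ drawn independently from $P(x,\cdot)$, put
\[
\theta=\min\{1,|y-y'|/a_n\},\quad U=u(y)+u(y'),\quad Bu(x)=\E_x\bigl(|u(y)-u(y')|\,\theta\bigr).
\]
The covariance of $u$ and $\varphi$ is $\frac12\E_x(u(y)-u(y'))(\varphi(y)-\varphi(y'))$. Therefore
\begin{gather}\label{TB}
Tu\le Pu+CBu.
\end{gather}
From $\ell\ge\ell_0$ and $\Psi(a_n)\le1/n$ we obtain, by Fubini's theorem in the second case,
\begin{gather}\label{th}
\E_x\theta^2\le C/n,\qquad\int\E_x(U^p\theta^2)\,\pi(dx)\le C\|u\|_p^p/n.
\end{gather}
For $s,s'\ge0$, we have $\frac12(s^p+s'^p)-(\frac{s+s'}2)^p\ge c(s-s')^2(s+s')^{p-2}$, where the right side is read as $0$ if $s=s'=0$. With Jensen's inequality, this gives
\[
V(x):=P(u^p)(x)-(Pu(x))^p\ge c\,\E_x\bigl((u(y)-u(y'))^2U^{p-2}\bigr).
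\]
By the inequalities of Cauchy--Schwarz and H\"older,
\[
(Bu)^p\le CV^{p/2}\bigl(\E_xU^{2-p}\theta^2\bigr)^{p/2}\le CV^{p/2}\bigl(\E_xU^p\theta^2\bigr)^{1-p/2}(\E_x\theta^2)^{p-1}.
\]
We integrate, use H\"older's inequality again and insert (\ref{th}):
\begin{gather}\label{B}
\|Bu\|_p\le Cn^{-1/2}\bigl(\|u\|_p^p-\|Pu\|_p^p\bigr)^{1/2}\|u\|_p^{1-p/2}.
\end{gather}

Now let $\|u\|_1\le1$, and let $i\le j\le n$ be powers of two. Proposition~\ref{free} gives $\|P^iu\|_p\le\|P^iu\|_\infty^{1/q}\le Ca_i^{-1/q}$. Apply (\ref{B}) to $P^tu$ and sum over $t$. After the Cauchy--Schwarz inequality, the differences telescope, and (\ref{el}) yields
\[
\sum_{t=i}^{2i-1}\|BP^tu\|_p\le C(i/n)^{1/2}\|P^iu\|_p\le C(i/j)^{1/4}a_j^{-1/q}.
\]
Hence $\sum_{t=1}^{j-1}\|BP^tu\|_p\le Ca_j^{-1/q}$.

Let $G_t$ be the supremum of $\|T^tu\|_\infty$ over bounded $u\ge0$ with $\|u\|_1\le1$. It is non-increasing in $t$. By (\ref{Tp}), $G_1\le C$ and $\|T^tv\|_\infty\le G_t^{1/p}\|v\|_p$ for bounded $v\ge0$. Subadditivity and repeated use of (\ref{TB}) give
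\[
T^{2j}u\le(1+\lambda)T^{2j-1}Pu\le CT^jP^ju+C\sum_{t=1}^{j-1}T^{2j-1-t}BP^tu.
\]
All powers of $T$ in the sum are at least $j$. Thus $G_{2j}\le C/a_j+CG_j^{1/p}a_j^{-1/q}$. Since $a_{2j}\le Ca_j$,
\[
a_{2j}G_{2j}\le C+C(a_jG_j)^{1/p}.
\]
As $p>1$, induction shows $a_jG_j\le C$ for all powers of two $j\le n$. The largest of them fulfils $a_n\le Ca_j$, which completes the proof. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Theorem~\ref{main}, item 1]
We say that $L$ is \emph{large} if $L\ge(d/\varepsilon)^C$ with a sufficiently large $C$. Since $d/\varepsilon\ge8$, this absorbs constant factors. It also ensures $L\ge2a_d$.

\emph{The cost of one generation.} Put $n_k=\min\{d,\lfloor1/\Psi(A_k)\rfloor\}$. Then $a_{n_k}\le A_k$ and
\begin{gather}\label{nk}
\sum_k1/n_k\le\sum_k\bigl(1/d+2\Psi(A_k)\bigr)\le3.
\end{gather}
Let $u=\ell^{-2}-1$, so that $0\le u(x)\le C\Pr(|\xi|>\min\{x,L-x\})$. At distance at least $a_n$ from both ends of $J$, we have $u\le C\mu(a_n)$. The integral of $u$ over the rest of $J$ is at most $C\int_0^{a_n}\Pr(|\xi|>z)dz=Ca_n\mu(a_n)$. Item 2 of Proposition~\ref{dec} therefore gives
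\[
T_n^tu\le C\mu(a_n)\le C\Gamma(d)/n\qquad(t\ge n).
\]
For $t<n$, we iterate the bound $T_nv(x)\le\sup_{|y-x|\le z}v(y)+C\|v\|_\infty\Psi(z)$ with $z=\varepsilon L/(2d)$. For $x\in[\varepsilon L,(1-\varepsilon)L]$ and large $L$, it gives
\[
T_n^tu(x)\le C\Psi(\varepsilon L/2)+Cd\,\Psi(z)\le1/d.
\]
Item 1 of Proposition~\ref{dec} with $u_k=1+u$, together with (\ref{nk}) and $\Gamma(d)\ge\mu(1)>0$, now implies
\begin{gather}\label{cost}
(\forall t\ge0)\quad\E\prod_k\ell([D_t]_k)^{-2}\le\prod_k\Bigl(1+\frac{C\Gamma(d)}{n_k}+\frac1d\Bigr)\le e^{C\Gamma(d)}.
\end{gather}

\emph{The number of generations.} Call $k$ relevant if $\omega_k\ge\varepsilon/(2d)$. In that case $A_k\le\bar A:=2da_d/\varepsilon$. Let $\tau'$ be the first time at which all relevant coordinates of $D_t$ are at most $\varepsilon L/2$. Since $\|\omega\|_1\ge1$, we have $\tau_\varepsilon\le\tau'$.

Apply (\ref{drift}) to $v(x)=x^2$ and a relevant coordinate with the value $x$. For $0<z<x$, the jumps $\pm z$ together contribute at most
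\[
\rho_k(-z)(z^2-2xz)+\rho_k(z)(z^2+2xz)\le-xz\bigl(\rho_k(-z)-\rho_k(z)\bigr)+2z^2\rho_k(z).
\]
A jump $z\ge x$ contributes at most $3z^2\rho_k(z)$. Hence
\begin{gather}\label{sq}
\Delta_kv\le-x\int_0^xz\bigl(\rho_k(-z)-\rho_k(z)\bigr)h(z)\,dz+C\int_0^Lz^2\rho_k(z)h(z)\,dz.
\end{gather}
Put $r=\sqrt L$, so that $\bar A\le r\le\varepsilon L/2$ for large $L$. By Proposition~\ref{sel}, the second term of (\ref{sq}) is at most $C(m(r)+(\bar A/r)^\beta m(L))$. The first term is never positive. If $x>\varepsilon L/2$, we estimate it by Proposition~\ref{sel} and by the inequality $z\min\{1,z/\bar A\}\ge z^2/s$, valid for $z\le s$ and $s\ge\bar A$. The choices $s=r$ and $s=x$, combined with (\ref{el}), bound it by
\[
-c\bigl((x/r)m(r)+m(x)\bigr)\le-c\bigl(\varepsilon r\,m(r)+\varepsilon^2m(L)\bigr).
\]
Before $\tau'$, the sum of squares of the relevant coordinates thus has drift at most
\[
(Cd-c\varepsilon r)\,m(r)+\bigl(Cd(\bar A/r)^\beta-c\varepsilon^2\bigr)m(L),
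\]
which is at most $-1$ for large $L$. Consequently, $\E\tau'\le dL^2$ from every initial state. The Markov property then gives $\Pr(\tau'>j\lceil2dL^2\rceil)\le2^{-j}$. Finally, by the Cauchy--Schwarz inequality and (\ref{cost}),
\[
\E N_\varepsilon=\sum_{t\ge0}\E\frac{\lambda\,\I_{\{\tau_\varepsilon>t\}}}{\prod_k\ell([D_t]_k)}\le\lambda e^{C\Gamma(d)}\sum_{t\ge0}\Pr(\tau'>t)^{1/2}\le dL^2e^{C\Gamma(d)}.
\]
\qed
\end{proof}

\section{A Lower Bound for Every Constant Step Size}

Until the end of the proof of Proposition~\ref{low}, the dimension is denoted $n$ and $\omega=(1,\dots,1)$. We take $n$ so large that $a:=a_n>1$. Then $\Psi(a)=1/n$ and $A_k=a$. For $r\ge a$, put
\begin{gather}
b(r)=\int_{1/2}^rz\min\{1,z/a\}h(z)\,dz,\qquad\Lambda(r)=r/b(r).
\end{gather}
These will play the roles of the speed of a coordinate at distance $r$ from its optimal face and of the time it needs to get there. By (\ref{el}), $b(r)\ge m(r)/r\ge cr\Psi(r)$ and $b(a)\asymp a/n$. For $a\le r\le s$, splitting the integral at $r$ and at $\sqrt{rs}$ gives
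\[
b(s)\le b(r)+\sqrt{rs}\,\Psi(r)+s\Psi(\sqrt{rs})\le C(s/r)^{1-\beta/2}b(r).
\]
In terms of $\Lambda$,
\begin{gather}\label{La}
\Lambda(a)\asymp n,\qquad\Lambda(r)\Psi(r)\le C,\qquad\Lambda(r)\le C(r/s)^{\beta/2}\Lambda(s).
\end{gather}

We need two test functions. The first shows that coordinates reach a layer of width comparable to $a$. The second shows that coordinates in this layer cannot keep away from the face itself.

\begin{proposition}\label{test}
There is a constant $K$ such that the following holds for $L\ge Ca$.
\begin{enumerate}
\item There is a non-decreasing $v\ge0$ with $v(r)\le C\Lambda(r)$ for $r\ge a$ such that in every state,
\begin{gather}\label{vd}
\Delta_kv\le-c+C\,\I_{(0,Ka)}(x_k).
\end{gather}
\item Let $g(x)=\Pr(\xi>x)\I_{(0,a)}(x)$. There are $\kappa\asymp1/n$ and a non-increasing $u:J\to[0,\frac12]$ such that
\begin{gather}\label{ud}
\LL u=\kappa(u-g),\qquad\int_Ju(x)\,dx=\tfrac12a\mu(a),\qquad u(Ka)\ge c\mu(a).
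\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item For $x\ge0$, put
\[
v_0(x)=\int_0^x\frac{dy}{b(\max\{a,y\})},\qquad v(x)=v_0(x)+\frac{\max\{a-x,0\}^2}{2ab(a)}.
\]
The function $v_0$ is concave, and $v'(x)=\min\{1,x/a\}/b(\max\{a,x\})$. By (\ref{La}), $v_0(r)\le v(r)\le C\Lambda(r)$ for $r\ge a$. Write $x=x_k$. For $z>0$, concavity gives $v(x+z)-v(x)\le v_0(x+z)-v_0(x)\le v_0(z)$. For $s\ge a$, Proposition~\ref{sel} and (\ref{La}) imply
\begin{gather}\label{big}
\int_s^\infty\rho_kv_0h\le C\sum_{j\ge0}\Bigl(\frac a{2^js}\Bigr)^\beta v_0(2^{j+1}s)\Psi(2^js)\le C(a/s)^\beta.
\end{gather}

Let $x\ge Ka$, where $K\ge2$, and consider (\ref{drift}) for $v_0$. By concavity and Proposition~\ref{sel}, the jumps with $|z|<x$ contribute at most
\[
-v_0'(x)\int_0^xz\bigl(\rho_k(-z)-\rho_k(z)\bigr)h(z)\,dz\le-c\,v_0'(x)b(x)=-c.
\]
The jumps $z\ge x$ contribute at most $CK^{-\beta}$ by (\ref{big}). The term $v-v_0$ adds at most $C\Lambda(a)\Psi((K-1)a)\le CK^{-\beta}$. Fix $K$ so large that the total is at most $-c/2$.

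Let now $x<Ka$. We have $v(x+z)-v(x)\le v'(x)z+z^2/(2ab(a))$ and $0\le v'(x)\le x/(ab(a))$. For $0<z<x$, the linear terms of the jumps $\pm z$ have a non-positive sum because $\rho_k$ is non-increasing. For $z\ge x$, the linear term is at most $z^2/(ab(a))$. So the jumps with $|z|\le Ka$ contribute at most $C(Ka)^2\Psi(a)/(ab(a))\le C$. The others contribute at most $C$ by (\ref{big}).

\item The operator $Q=\mathrm{Id}+\LL$ is a Markov kernel, symmetric with respect to the Lebesgue measure. It maps non-increasing functions to non-increasing functions. It suffices to check this for the indicator of an initial interval of $J$ with endpoint $y$. On that interval, the image equals $1-\int_y^Lh(z-x)dz\ge\frac12$. Outside it, the image equals $\int_0^yh(x-z)dz\le\frac12$. Both expressions are non-increasing in $x$.

For $\kappa>0$, put $u=\sum_{j\ge0}\kappa(1+\kappa)^{-j-1}Q^jg$. This function is non-increasing, takes values in $[0,\frac12]$ and solves $\LL u=\kappa(u-g)$. Moreover, $\int u=\int g=a\mu(a)/2$. Let $\nu$ and $\nu_0$ be the probability measures with densities proportional to $u$ and $g$. The symmetry of $\LL$ gives, for bounded $\psi$,
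\begin{gather}\label{nu}
\textstyle\int\LL\psi\,d\nu=\kappa\bigl(\int\psi\,d\nu-\int\psi\,d\nu_0\bigr).
\end{gather}
Fix an even $\chi\in C^2(\R)$ that is non-decreasing on $[0,\infty)$, equals $y^2$ for $|y|\le2$ and is constant on $[3,\infty)$. For $1\le r\le L/3$, put $\psi_r(x)=\chi(x/r)$. Then $|\LL\psi_r|\le C\Psi(r)$ by Proposition~\ref{free}. For $x\le r$, pairing $\pm z$ when $z<x$ gives
\[
\LL\psi_r(x)\ge r^{-2}\int_0^rz^2h(z)\,dz\ge c\Psi(r).
\]
For $r=Ka$, (\ref{nu}) thus yields $\Psi(Ka)\bigl(c-C\nu((Ka,L))\bigr)\le C\kappa$. Since $\Psi(Ka)\ge1/(K^2n)$, we can fix $\kappa\asymp1/n$ so small that $\nu((Ka,L))\ge c_1>0$. Next use (\ref{nu}) with $r=K'a$. For a sufficiently large constant $K'$, (\ref{F}) gives
\[
\textstyle\nu([K'a,L))\le\int\psi_{K'a}\,d\nu\le K'^{-2}+C\Psi(K'a)/\kappa\le c_1/2.
\]
Therefore $\nu((Ka,K'a))\ge c_1/2$. As $u$ is non-increasing, $u(Ka)\ge c_1\mu(a)/(4K')$. \qed
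\end{enumerate}
\end{proof}

The next proof uses Harris' inequality \cite{harris}. It states that if $f_1$ is a bounded coordinatewise non-decreasing function and $f_2$ a bounded coordinatewise non-increasing function of the same independent real variables, then $\E f_1f_2\le\E f_1\,\E f_2$.

\begin{proposition}\label{low}
Let $X_0$ be uniform on $(0,1)^n$, $\omega=(1,\dots,1)$ and $\gamma=n\mu(a_n)$. For each $\delta>0$ there are $c_\delta,\gamma_\delta>0$ such that $\gamma\ge\gamma_\delta$ implies $\Pr(N_{1/4}\ge e^{c_\delta\gamma})\ge1-\delta$ for every $\sigma>0$.
\end{proposition}

\begin{proof}
We choose first a small $\eta>0$ depending on $\delta$, and then a large $\gamma_\delta$. The constants $c,C$ do not depend on $\eta$. Note that $n\ge\gamma$, and write $\tau=\tau_{1/4}$.

Each sample of the first generation is feasible with probability $(1-\mu(L))^n$. Hence for all $L,y>0$,
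\begin{gather}\label{first}
\Pr(N_{1/4}\le y)\le\Pr(\tau=0)+ye^{-n\mu(L)},
\end{gather}
and $\Pr(\tau=0)\to0$ as $n\to\infty$. If $L\le a/\eta$, then $n\mu(L)\ge\eta\gamma$, and (\ref{first}) proves the claim.

Let $L>a/\eta$ and $I=\{k:[X_0]_k\le\eta\}$. With probability tending to $1$, we have $|I|\ge\eta n/2$ and $\sum_k[X_0]_k\ge0.4n$. Condition on such an $X_0$, and put $\zeta=\eta^{\beta/12}$ and $\bar t=\lceil\zeta^3\Lambda(L)\rceil$. By (\ref{La}), both $n$ and $\Lambda(\eta L)$ are at most $C\zeta^6\Lambda(L)$. For small $\eta$, this gives
\begin{gather}\label{tb}
n\le C\zeta^3\bar t\le\bar t\le2\zeta^3\Lambda(L),\qquad v([D_0]_k)\le C\zeta^3\bar t\quad(k\in I).
\end{gather}

\emph{The target is not reached by time $\bar t$.} Put $\psi_k(x)=(\cos(\pi x/L)-\cos(\pi[X_0]_k))^2$, and write $\rho_k(z)=\rho_k(0)+(\rho_k(z)-\rho_k(0))$ in (\ref{drift}). Item 2 of Proposition~\ref{free} and item 1 of Proposition~\ref{sel} give
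\[
\Delta_k\psi_k\le C\Psi(L)+C\,\E\bigl(\min\{1,|\xi|/a\}\min\{1,|\xi|/L\}\bigr)\le C/\Lambda(L).
\]
The last step uses (\ref{La}) and, for the range $|\xi|<\frac12$, the bound $b(L)\ge c/a$. At time $\tau$, we have $\|X_\tau-X_0\|_1\ge0.15n$. Since $|\cos\pi x-\cos\pi y|\ge2|x-y|^2$ on $[0,1]$, Jensen's inequality gives $\sum_k\psi_k([D_\tau]_k)\ge cn$. This sum starts at $0$. Optional stopping at $\min\{\tau,\bar t\}$ yields
\begin{gather}\label{slow}
\Pr(\tau\le\bar t)\le C\bar t/\Lambda(L)\le C\zeta^3.
\end{gather}

\emph{The coordinates in $I$ often visit the layer.} Let $O_t$ be the number of pairs $(j,k)$ with $0\le j<t$, $k\in I$ and $[D_j]_k<Ka$. Let $t'$ be the first time with $O_t\ge\zeta\bar t|I|$, or $\bar t$ if that comes earlier. By (\ref{vd}), (\ref{tb}) and optional stopping,
\[
0\le\E\sum_{k\in I}v([D_{t'}]_k)\le|I|\bigl(C\zeta^3\bar t-c\,\E t'+C(\zeta\bar t+1)\bigr).
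\]
Thus $\E t'\le C\zeta\bar t$, and
\begin{gather}\label{occ}
\Pr(O_{\bar t}<\zeta\bar t|I|)\le C\zeta.
\end{gather}

\emph{Such visits force an expensive generation.} Put $U_t=\sum_{k\in I}u([D_t]_k)$ and $H_t=\sum_{k\in I}g([D_t]_k)$. From (\ref{ud}) and $u\le\frac12$ we get
\[
P(1-u)=1-u-\kappa(u-g)/\ell\le(1-u)\exp(-\kappa u+2\kappa g/\ell_0).
\]
The product $\prod_{k\in I}(1-u([Y]_k))$ is non-decreasing in $Y$, whereas $w(S)$ is non-increasing with mean $1$. By Harris' inequality,
\[
\prod_{k\in I}\bigl(1-u([D_t]_k)\bigr)\,\exp\Bigl(\kappa\sum_{j<t}(U_j-2H_j/\ell_0)\Bigr)
\]
is therefore a supermartingale. Its initial value is at most $1$, so at time $\bar t$ it exceeds $1/\zeta$ with probability at most $\zeta$. The product in it is at least $e^{-2U_t}$. Further, since $\bar t\ge n$, Proposition~\ref{dec} applied to one coordinate at a time gives $\E U_{\bar t}\le C|I|\mu(a)$. Hence, outside an event of probability $2\zeta$,
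\begin{gather}\label{sm}
\kappa\sum_{j<\bar t}(U_j-2H_j/\ell_0)\le\ln(1/\zeta)+2U_{\bar t}\le C|I|\mu(a)/\zeta.
\end{gather}
Here we used $|I|\mu(a)\ge\eta\gamma/2\ge1$.

Outside the event in (\ref{occ}), we have $\sum_{j<\bar t}U_j\ge c\zeta\bar t|I|\mu(a)$ by (\ref{ud}). Moreover, $\kappa\bar t\ge c\zeta^{-3}$ by (\ref{tb}). Dividing (\ref{sm}) by $\kappa\bar t$, we obtain for small $\eta$
\[
\frac1{\bar t}\sum_{j<\bar t}H_j\ge(c\zeta-C\zeta^2)|I|\mu(a)\ge c_2\zeta\eta\gamma
\]
with a constant $c_2>0$. Let $t^*$ be the first time with $H_t\ge c_2\zeta\eta\gamma$. Together with (\ref{slow}), we have shown that $t^*<\bar t<\tau$ with probability at least $1-C\zeta$. Since $\ell\le1-g$, a sample in generation $t^*+1$ is feasible with conditional probability at most $e^{-c_2\zeta\eta\gamma}$. That generation therefore needs at least $e^{c_2\zeta\eta\gamma/2}$ samples, except with probability $e^{-c_2\zeta\eta\gamma/2}$. A small $\eta$ and a large $\gamma_\delta$ make the sum of all exceptional probabilities less than $\delta$. \qed
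\end{proof}

\begin{proof}[of Theorem~\ref{main}, items 2 and 3]
Suppose first that $\Gamma(d)>\ln d$. Choose $n\le d$ with $n\mu(a_n)=\Gamma(d)$, and let $\omega$ consist of $n$ ones followed by zeros. Discard the samples that are infeasible in one of the last $d-n$ coordinates. By independence of the components, the first $n$ coordinates of the remaining samples form a run of the $n$-dimensional algorithm, with the same $\tau_{1/4}$. For large $d$, Proposition~\ref{low} gives $N_{1/4}\ge e^{c_\delta\Gamma(d)}\ge d^{c_\delta/2}e^{c_\delta\Gamma(d)/2}$ with probability at least $1-\delta$.

If $\Gamma(d)\le\ln d$, take $\omega=(1,\dots,1)$. It suffices to show that $N_{1/4}\ge d^{1/4}$ with probability tending to $1$, uniformly in $\sigma$. For $\mu(L)\ge d^{-1/2}$, this follows from (\ref{first}) with $n=d$. Otherwise $L\ge2$ for large $d$, and summing over the $\lambda$ individuals gives
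\[
\E\|X_{t+1}-X_t\|_1\le\lambda d\mu(L)/\ell_0\le C\sqrt d.
\]
With probability tending to $1$, the distance to be covered is at least $0.15d$. By Markov's inequality, it is covered in $d^{1/4}$ generations with probability $O(d^{-1/4})$. This proves item 2.

The lower bound in (\ref{law}) is item 2 with $\delta=\frac14$. For the upper bound, apply item 1 with $\varepsilon=d^{-2}$ and $\sigma=(\varepsilon/d)^C$. A uniform $X_0$ lies in $[\varepsilon,1-\varepsilon]^d$ with probability at least $1-2/d$, and $N_{1/4}\le N_\varepsilon$. Markov's inequality then bounds the median. \qed
\end{proof}

\section{Particular Marginals and the Role of the Copula}\label{sex}

Theorem~\ref{main} reduces the comparison of marginals to the two integrals
\begin{gather}\label{int}
\Psi(r)=\frac2{r^2}\int_0^rz\Pr(|\xi|>z)\,dz,\qquad\mu(r)=\frac1r\int_0^r\Pr(|\xi|>z)\,dz.
\end{gather}

\begin{proposition}\label{ex}
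Let $h$ be bounded, even and non-increasing on $[0,\infty)$, with $h(1)>0$.
\begin{enumerate}
\item If $\Pr(|\xi|>r)\asymp r^{-\alpha}$ for $r\ge1$, where $0<\alpha<2$, then $h$ is admissible. The order of $\Gamma(d)$ is $1$ for $\alpha<1$, $\ln d$ for $\alpha=1$, and $d^{1-1/\alpha}$ for $\alpha>1$.
\item If $\E\xi^2<\infty$, then $h$ is admissible and $\Gamma(d)\asymp\sqrt d$.
\item If $h$ is admissible and $\E|\xi|<\infty$, then $\mathcal N(d)$ is not bounded by any polynomial in $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By (\ref{int}), $\Psi(r)\asymp r^{-\alpha}$ for $r\ge1$. This gives (\ref{F}) and $a_n\asymp n^{1/\alpha}$. In the three cases, $\mu(r)$ has the order $r^{-\alpha}$, $r^{-1}\ln(2r)$ and $r^{-1}$, respectively.
\item Here $\Psi(r)\asymp r^{-2}$ and $\mu(r)\asymp r^{-1}$ for $r\ge1$, so $a_n\asymp\sqrt n$.
\item Otherwise $\Gamma(n)=O(\ln n)$ by Theorem~\ref{main}. Since $\mu(a_n)\ge\mu(1)/a_n$, this forces $a_n\ge cn/\ln n$. For all $n$ from some $n_0\ge2$ on, $\Psi(a_n)=1/n$. Hence
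\[
2\E|\xi|=\int_0^\infty\Psi(r)\,dr\ge\sum_{n\ge n_0}a_n\Bigl(\frac1n-\frac1{n+1}\Bigr)=\infty,
\]
a contradiction. \qed
\end{enumerate}
\end{proof}

\begin{example}
For independent Cauchy components, a single step size depending only on $d$, $\varepsilon$ and $\lambda$ gives $\E N_\varepsilon\le(d/\varepsilon)^C$ for every linear objective and every start in $[\varepsilon,1-\varepsilon]^d$. For $\alpha<1$ and such step sizes and starts, (\ref{cost}) even bounds the expected number of samples per generation independently of $d$. Gaussian, Laplace, logistic and uniform components all have $\mathcal N(d)=e^{\Theta(\sqrt d)}$.
\end{example}

\begin{example}
The criterion also resolves the boundary case $\alpha=1$. Let $h$ be as in Proposition~\ref{ex}, with $\Pr(|\xi|>r)\asymp r^{-1}(\ln r)^{-\vartheta}$ for large $r$. By (\ref{int}), $\Psi$ has the same order. So $h$ is admissible, $\ln a_n\asymp\ln n$, and for large $d$,
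\begin{gather}
\Gamma(d)\asymp
\begin{cases}
\ln d&\text{if }\vartheta<1,\\
\ln d\,\ln\ln d&\text{if }\vartheta=1,\\
(\ln d)^\vartheta&\text{if }\vartheta>1.
\end{cases}
\end{gather}
The case $\vartheta=1$ shows that an infinite mean, although necessary for polynomial time, is not sufficient.
\end{example}

\begin{example}
In the decomposition of \cite{hc}, Theorem~\ref{main} concerns the product copula. Its lower bound does not extend to all copulas, as the following construction with standard Gaussian marginals shows.

Let $d\ge4$, and let $\sigma_0=(\varepsilon/d)^C$ be the step size from item 1 of Theorem~\ref{main} for the standard Cauchy density. Take the law of $\sigma_0$ times a vector of independent Cauchy components, and let $\nu$ be its restriction to $(-1,1)^d$, without normalization. Put $p=\pi\sigma_0\phi(1)$, where $\phi$ is the standard Gaussian density. The marginal densities of $p\nu$ are at most $\phi$. Subtract such a marginal from the Gaussian law and normalize the remainder. The resulting distribution gives mass more than $\frac14$ to $\{|z|\ge1\}$. It is therefore the law of $f(U)$ for a uniform $U$ and some $f$ with $|f|\ge1$ on $[0,\frac14]$.

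Let $\nu'$ be the law of $(f((U+k/d)\bmod1))_{k=1}^d$. The movement distribution $p\nu+(1-p\nu(\R^d))\nu'$ has standard Gaussian marginals. With $\sigma=1$, a movement drawn from $\nu'$ is never feasible, because one of its components has absolute value at least $1$. So $(X_t)$ has the same law as for Cauchy movements with step size $\sigma_0$, and $\E N_\varepsilon$ grows only by the polynomial factor $1/p$. Which Archimedean copulas other than the product copula permit polynomial time remains open.
\end{example}

\end{document}
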